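# A short proof that abrupt learning needs non-zero initial weights in a gradient-ascent Maximum Entropy learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can a Maximum Entropy learner with small initial weights not stall and then surge? Moreton (2018) answered by analyzing a learner that starts at zero and carrying the result over to its neighbors with three perturbation bounds. This paper treats all initial weights at once. The weights never speed up, because the logarithm is increasing, and Pythagoras' theorem then bounds the slope of the learning curve at every time. The argument never differentiates the model's probabilities and uses no approximations. Its conclusion is also stronger: for non-zero initial weights it bounds the slope of the curve, where the earlier result bounded the height.

## 1 Introduction

Sudden improvement after a period of stagnation is often read as a sign of explicit hypothesis testing, in phonological learning as in other domains (Moreton and Pertsova, 2016). It therefore matters when an incremental learner can show the same behavior. For gradient-ascent Max Ent with a two-alternative forced-choice (2AFC) test suitably matched to the training, Moreton (2018) established the following. From zero weights, performance never improves faster than it does at the start. From weights near zero, a learning curve that starts flat and at chance stays below a line of small slope and small intercept. From large weights, as a numerical example shows, it can accelerate.

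That proof has five propositions. It uses the Replicator form of the learner, the second derivative of the log-likelihood, a second-derivative test with Gershgorin's theorem, and an eigenvalue bound for a linearized model. I know of no later proof of the theorem, but general results shorten several of its steps. The Hessian of the log-partition function shows that the softmax map is monotone and Lipschitz (Gao and Pavel, 2017). Convex gradient flows are non-expansive and never gain speed (Brézis, 1973; see Barzilai et al., 2025, for the connection with plateaus). Substituting these results still leaves a Hessian to be computed and bounded. It also leaves the detour from the observed learner to a hypothetical one started at zero, and back.

The present proof needs neither the Hessian nor the detour. Its tools are classical and are credited where they appear, but each is proved in place, apart from elementary calculus and Cauchy–Schwarz. The step that I believe to be new in this problem is the orthogonal decomposition in Section 4, which makes the zero and near-zero cases a single inequality. Sections 3–5 contain the argument, Section 6 states the resulting theorem, and Section 7 supplies a proof for the numerical example.

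## 2 The learner and the test

The setting is that of Moreton (2018). There are $n$ candidates and $m$ constraints, and $C_{ij}$ is the real-valued score that constraint $c_i$ gives to candidate $j$. Weights $\mathbf w\in\mathbb R^m$ determine probabilities

$$p_j=\frac{\exp\,(C^T\mathbf w)_j}{Z},\qquad Z=\sum_k \exp\,(C^T\mathbf w)_k. \tag{1}$$

Zero weights give the uniform distribution $\mathbf u$. Training on a distribution $\mathbf p^+$ is continuous-time gradient ascent on log-likelihood (Jäger, 2007):

$$\dot{\mathbf w}=C(\mathbf p^+-\mathbf p). \tag{2}$$

The right side is a smooth, bounded function of $\mathbf w$, so there is a unique solution for all $t\ge0$.

A test trial pairs a candidate $j$ drawn from $\mathbf r^+$ with a candidate $k$ drawn from $\mathbf r^-$. The learner picks the first with odds $p_j/p_k$. By (1), the expected log-odds of a correct response is

$$\lambda(t)=\mathbf d\cdot\mathbf w(t),\qquad\text{where }\mathbf d=C(\mathbf r^+-\mathbf r^-). \tag{3}$$

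Call the experiment *matched to* a distribution $\mathbf q$ if

$$\mathbf p^+-\mathbf q=\alpha(\mathbf r^+-\mathbf r^-)\quad\text{for some }\alpha>0. \tag{4}$$

This is Moreton's hypothesis. For instance, if $\mathbf p^+=\mathbf r^+$ is uniform on the legal candidates and $\mathbf r^-$ is uniform on the rest, then the experiment is matched to $\mathbf u$.

Norms are Euclidean. Let $c_{\rm range}$ be the largest difference between two entries of $C$, and $m^\star$ the number of non-zero entries of $\mathbf d$. Then $\|\mathbf d\|\le\sqrt{m^\star}\,c_{\rm range}$.

## 3 The weights never speed up

Take any two weight vectors $\mathbf w,\mathbf w'$, with distributions $\mathbf p,\mathbf p'$. By (1), $\log p_j-\log p'_j$ equals $(C^T(\mathbf w-\mathbf w'))_j$ plus a term independent of $j$. Multiply by $p_j-p'_j$ and sum over $j$. The extra term cancels, leaving

$$(\mathbf w-\mathbf w')\cdot C(\mathbf p-\mathbf p')=\sum_j(p_j-p'_j)(\log p_j-\log p'_j)\ \ge\ 0, \tag{5}$$

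since the two factors in each summand have the same sign.

**Proposition 1.** *For any two solutions of (2), $\|\mathbf w(t)-\mathbf w'(t)\|$ is non-increasing. For any solution, $\|\dot{\mathbf w}(t)\|\le\|\dot{\mathbf w}(0)\|$.*

*Proof.* By (2) and (5),

$$\frac{d}{dt}\|\mathbf w-\mathbf w'\|^2=-2(\mathbf w-\mathbf w')\cdot C(\mathbf p-\mathbf p')\le0.$$

For $h>0$, the shifted curve $\mathbf w(t+h)$ is also a solution, so $\|\mathbf w(t+h)-\mathbf w(t)\|\le\|\mathbf w(h)-\mathbf w(0)\|$. Divide by $h$ and let $h\to0$. □

Identity (5) is the standard formula for the Jeffreys divergence in an exponential family (e.g., Nielsen and Nock, 2020). Comparing a solution with its own shift is the classical argument for monotone flows (Brézis, 1973, Ch. III).

## 4 Only initial mismatch allows performance to accelerate

**Proposition 2.** *Suppose the experiment is matched to $\mathbf q$, and let $\varepsilon=\|C(\mathbf p(0)-\mathbf q)\|$. Then for all $t\ge0$,*

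$$\dot\lambda(t)^2\le\dot\lambda(0)^2+\varepsilon^2\|\mathbf d\|^2. \tag{6}$$

*Proof.* We may assume $\mathbf d\ne\mathbf 0$. By (2) and (4), $\dot{\mathbf w}(0)=\alpha\mathbf d-C(\mathbf p(0)-\mathbf q)$, so the component of $\dot{\mathbf w}(0)$ perpendicular to $\mathbf d$ has length at most $\varepsilon$. By (3), its component along $\mathbf d$ has length $|\dot\lambda(0)|/\|\mathbf d\|$. Cauchy–Schwarz, Proposition 1, and Pythagoras give, in that order,

$$\dot\lambda(t)^2\le\|\mathbf d\|^2\|\dot{\mathbf w}(t)\|^2\le\|\mathbf d\|^2\|\dot{\mathbf w}(0)\|^2\le\dot\lambda(0)^2+\varepsilon^2\|\mathbf d\|^2.\qquad\square$$

The first two inequalities are the ones Moreton uses when $\varepsilon=0$, and the third replaces the comparison with a second learner. Informally, a learner that cannot gain speed can improve faster only by turning towards $\mathbf d$, and $\varepsilon$ limits how much sideways velocity it has to redirect.

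## 5 Small initial weights mean small mismatch

For $\mathbf q=\mathbf u$, continuity already shows that $\varepsilon\to0$ as $\mathbf w(0)\to\mathbf 0$, so the qualitative result is proved. An explicit constant comes from (5) again.

**Proposition 3.** *Let $\mathbf w$ be any weight vector, $\mathbf p$ its distribution, and $\bar{\mathbf p}=(\mathbf p+\mathbf u)/2$. Then*

$$\|C(\mathbf p-\mathbf u)\|\le K\|\mathbf w\|,\qquad\text{where }K=\sum_i\operatorname{Var}_{\bar{\mathbf p}}[c_i]\le\tfrac14\,m\,c_{\rm range}^2. \tag{7}$$

*Proof.* Put $\boldsymbol\delta=\mathbf p-\mathbf u$. The average of the convex function $1/s$ between $u_j$ and $p_j$ is at least its midpoint value $1/\bar p_j$. Hence $\delta_j^2/\bar p_j\le\delta_j(\log p_j-\log u_j)$.

Since $\sum_j\delta_j=0$, we have $(C\boldsymbol\delta)_i=\sum_j(C_{ij}-E_{\bar{\mathbf p}}[c_i])\,\delta_j$. Apply Cauchy–Schwarz to each such sum, then the inequality just obtained, and then (5) with $\mathbf w'=\mathbf 0$:

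$$\|C\boldsymbol\delta\|^2\le K\sum_j\frac{\delta_j^2}{\bar p_j}\le K\,\mathbf w\cdot C\boldsymbol\delta\le K\|\mathbf w\|\,\|C\boldsymbol\delta\|.$$

Finally, all scores lie within $c_{\rm range}/2$ of a single number, so each variance is at most $c_{\rm range}^2/4$. □

The scalar inequality is the one between the logarithmic and arithmetic means (Carlson, 1972), and Cauchy–Schwarz is used as in Chapman and Robbins (1951).

## 6 Assembling the theorem

**Theorem.** *For any constraints and any initial weights, let $K$ be as in (7) with $\mathbf w=\mathbf w(0)$, and set*

$$b=K\,\|\mathbf d\|\,\|\mathbf w(0)\|\ \le\ \tfrac14\,m\sqrt{m^\star}\,c_{\rm range}^3\,\|\mathbf w(0)\|.$$

*The following hold for all $t\ge0$.*

*(a) If the experiment is matched to $\mathbf p(0)$, then $|\dot\lambda(t)|\le\dot\lambda(0)$.*

*(b) If it is matched to $\mathbf u$, then $\dot\lambda(t)^2\le\dot\lambda(0)^2+b^2$. In particular, if $\lambda(0)=\dot\lambda(0)=0$, then $|\dot\lambda(t)|\le b$ and $|\lambda(t)|\le bt$.*

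*(c) If $\lambda_0$ is the curve of the same learner started at zero, then $|\lambda(t)-\lambda_0(t)|\le\|\mathbf d\|\,\|\mathbf w(0)\|$ and $|\dot\lambda(0)-\dot\lambda_0(0)|\le b$.*

*Proof.* Part (a) is (6) with $\varepsilon=0$ and $\dot\lambda(0)=\alpha\|\mathbf d\|^2\ge0$. Part (b) is (6) combined with (7). The two differences in (c) are $\mathbf d\cdot(\mathbf w(t)-\mathbf w_0(t))$ and $\mathbf d\cdot C(\mathbf u-\mathbf p(0))$, where $\mathbf w_0$ is the solution started at zero. Apply Cauchy–Schwarz and Propositions 1 and 3 respectively. □

The theorem corresponds to the results of Moreton (2018) as follows.

Part (a) is that paper's Proposition 2. Part (b) strengthens the combined bound of its Section 7, $\lambda(t)\le bt+\|\mathbf w(0)\|\sqrt{m^\star}\,c_{\rm range}$, by removing the intercept and controlling the slope. Part (c) is the tracking result of its Propositions 3–5, now with no assumption that the two learners are close. It is not needed for (a) or (b).

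Nothing is lost in the constants. The earlier paper uses $\sqrt{m^\star}\,c_{\rm range}$ in place of $\|\mathbf d\|$, and one of the following in place of $K$:

- $m\max_{i,j}C_{ij}^2$, or $m/4$ for binary constraints (its Equations 38 and 40). By (7), $K$ is no larger, whatever the weights.
- $m(M^2/n+R^2/n^2)$, where $M$ is the largest row norm of $C$ and $R$ the largest absolute row sum (its Proposition 5). That bound is derived to first order in $\mathbf w(0)$. As $\mathbf w(0)\to\mathbf 0$, our $K$ tends to $\sum_i\operatorname{Var}_{\mathbf u}[c_i]\le mM^2/n$, so the first-order bound follows. When $R>0$, it follows exactly for all sufficiently small weights.¹

¹ When $R=0$, the earlier bound can fail beyond first order. Take $C=(2,-1,-1)$, $\mathbf p^+=\mathbf r^+=(1,0,0)$, $\mathbf r^-=(0,\frac12,\frac12)$, and a small initial weight $w>0$. The initial slopes differ by $6w+3w^2+O(w^3)$, while the bound is $6w$.

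## 7 Large initial weights permit abruptness without forcing it

The two curves simulated in Moreton's Figure 3 can be analyzed exactly. Let $C=I_4$, $\mathbf p^+=\mathbf r^+=(\frac12,\frac12,0,0)$, and $\mathbf r^-=(0,0,\frac12,\frac12)$. This experiment is matched to $\mathbf u$.

**Proposition 4.** *Let $a>1$. If $\mathbf w(0)=(a,-a,0,0)$, then $\lambda(0)=0$ and $0<\dot\lambda(0)<2e^{-a}$, but $\dot\lambda(T)>1/5$ at some later time $T$. If $\mathbf w(0)=(a,-a,a,-a)$, then $\dot\lambda(t)\le\dot\lambda(0)$ for all $t\ge0$.*

*Proof.* In both cases, (2) and (3) give $\dot\lambda=p_3+p_4>0$.

In the first case the weights always sum to zero, and $w_3=w_4$ by symmetry. Hence $\mathbf w=(\frac\lambda2+z,\frac\lambda2-z,-\frac\lambda2,-\frac\lambda2)$, with $\lambda(0)=0$, $z(0)=a$, and

$$\dot\lambda=\frac1{1+e^\lambda\cosh z},\qquad \dot z=-\frac{e^\lambda\sinh z}{2(1+e^\lambda\cosh z)}.$$

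This gives the bound on $\dot\lambda(0)$. Since $\lambda\ge0$, we have $\dot z\le-\frac14\tanh 1$ while $z\ge1$, so $z$ reaches $1$ at some first time $T$. On $[0,T]$, the quantity $e^\lambda+2\log\tanh(z/2)$ has derivative $e^\lambda\dot\lambda+2\dot z/\sinh z=0$, and it starts below $1$. Thus $e^{\lambda(T)}<1-2\log\tanh\frac12<2.55$. As $\cosh1<1.55$, it follows that $\dot\lambda(T)>1/5$.

In the second case, $w_1-w_3$ starts at zero, and its derivative $\frac12-p_1+p_3$ equals $\frac12$ whenever $w_1=w_3$. So $w_1\ge w_3$ at all times, and likewise $w_2\ge w_4$. Therefore $p_3+p_4\le\frac12$, with equality at $t=0$. □

## 8 Discussion

In a matched experiment, a learner whose curve starts flat can never improve at a rate above a fixed multiple of $\|\mathbf w(0)\|$. This sharpens Moreton's conclusion that abruptness in this model must come from weights brought to the task. Two questions remain.

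▷ Which related learners obey the same bound? Proposition 1 uses only the sign in (5) and the fact that the update rule does not depend on time. For example, a Gaussian prior adds $-\mu\mathbf w$ to (2), with $\mu>0$. This preserves Proposition 1 and moves the initial velocity by $\mu\|\mathbf w(0)\|$, so part (b) holds with $K+\mu$ in place of $K$. Learners that update on randomly sampled items are not covered.

▷ Which initial weightings actually produce a surge? By Proposition 2, the initial velocity must have a substantial component perpendicular to $\mathbf d$. A sufficient condition would have to say when learning turns that component towards $\mathbf d$ before it decays.

## References

Barzilai, G., O. Shamir, and M. Zamani (2025). Are convex optimization curves convex? arXiv:2503.10138.

Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. Amsterdam: North-Holland.

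Carlson, B. C. (1972). The logarithmic mean. *American Mathematical Monthly 79*(6), 615–618.

Chapman, D. G. and H. Robbins (1951). Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics 22*(4), 581–586.

Gao, B. and L. Pavel (2017). On the properties of the softmax function with application in game theory and reinforcement learning. arXiv:1704.00805.

Jäger, G. (2007). Maximum Entropy models and Stochastic Optimality Theory. In *Architectures, rules, and preferences*, pp. 467–479. Stanford: CSLI Publications.

Moreton, E. (2018). Conditions on abruptness in a gradient-ascent Maximum Entropy learner. *Proceedings of the Society for Computation in Linguistics 1*, 113–124.

Moreton, E. and K. Pertsova (2016). Implicit and explicit processes in phonotactic learning. In *Proceedings of the 40th Boston University Conference on Language Development*. Somerville, Mass.: Cascadilla.

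Nielsen, F. and R. Nock (2020). Cumulant-free closed-form formulas for some common (dis)similarities between densities of an exponential family. arXiv:2003.02469.
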